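\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{mathtools,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\Argmin}{Arg\,min}

\title{Optimal Acceleration of High-Order Methods by a Single Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the oracle complexity of minimizing a convex function with Lipschitz $p$-th derivative. \citet{kovalev2022} and \citet{carmon2022} proved that $\cO(\epsilon^{-2/(3p+1)})$ calls to the $p$-th order oracle suffice for accuracy $\epsilon$, which is optimal. Their proofs, and the later shorter ones, use the Monteiro--Svaiter framework and must account for iterations in which the tensor step does not fit the chosen stepsize. We give a proof that needs neither the framework nor the accounting. We combine tensor steps with a cutting-plane model and obtain the optimal rate by one induction with two cases. The resulting bound is smaller than the explicit bound of Kovalev and Gasnikov for every $p\geq 2$. The iterations depend on neither the accuracy nor the distance to a solution.
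\end{abstract}

\section{Introduction}

Fix an integer $p\geq 2$. We consider the problem
\begin{equation}\label{eq:main}
	f^*=\min_{x\in\R^d} f(x),
\end{equation}
where $f$ is convex and its $p$-th derivative is $L_p$-Lipschitz. An algorithm learns about $f$ from an oracle that returns the value and the first $p$ derivatives at a requested point. It starts within distance $R$ of a solution and has to find a point with error at most $\epsilon$.

\paragraph{Accelerated methods.}
The basic high-order step minimizes a regularized Taylor polynomial \citep{nesterov2006,nesterov2021}. Accelerating it with estimating sequences gives the complexity $\cO(\epsilon^{-1/(p+1)})$ \citep{nesterov2008,nesterov2021}. The lower bound of \citet{arjevani2019} is $\Omega(\epsilon^{-2/(3p+1)})$.

\paragraph{Near-optimal methods.}
\citet{monteiro2013} reached the exponent of the lower bound for $p=2$, and \citet{gasnikov2019,bubeck2019,jiang2019} reached it for all $p$. These methods search for a stepsize in each iteration and lose a factor $\log(1/\epsilon)$.

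\paragraph{Optimal methods.}
The logarithm was removed independently by \citet{kovalev2022} and \citet{carmon2022}. Theorem~5 of \citet{kovalev2022} shows that problem~\eqref{eq:main} can be solved with at most
\begin{equation}\label{eq:KG}
	5D_p\left(\frac{L_pR^{p+1}}{\epsilon}\right)^{\frac{2}{3p+1}}+7
	\quad\text{oracle calls, where}\quad
	D_p=\left(\frac{3^{\frac{p+1}{2}}(3p+1)^{p+1}p^p(p+1)}{2^{p+2}\sqrt{p}\,p!\,(p^2-1)^{\frac p2}}\right)^{\frac{2}{3p+1}}.
\end{equation}
The shortest proof of the optimal rate that we know of is due to \citet[Sections~2.1 and~2.2]{dorn2026} and builds on the method of \citet{carmon2022}.

\subsection{Main Contribution: A Simpler Proof of the Optimal Complexity}

\begin{table}[t]
	\caption{Proofs of the oracle complexity $\cO\big((L_pR^{p+1}/\epsilon)^{2/(3p+1)}\big)$ for all $p\geq2$.}
	\label{tab:main}
	\centering
	\small
	\begin{tabular}{lll}
		\toprule
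		\bf Reference & \bf Argument across iterations & \bf Iterations depend on\\
		\midrule
		\citet{kovalev2022} & energy bound, sum of inner-loop lengths & $L_p$, $R$\\
		\citet{carmon2022} & energy bound, charging, growth of weights & $L_p$\\
		\citet{dorn2026} & energy bound, counting, growth of weights & $L_p$, $R$, horizon\\
		\bf Algorithm~\ref{alg:main} (this paper) & induction on the rate itself & $L_p$\\
		\bottomrule
	\end{tabular}
\end{table}

All three proofs allow an iteration to be expensive or unproductive, and then show that this cannot happen too often. This suggests a question:
\begin{center}
	\em Can the optimal rate be proved one iteration at a time, as it is for first-order methods?
\end{center}
We show that it can. We describe a method with two oracle calls per iteration whose error bound improves by a prescribed factor in every iteration. This proves~\eqref{eq:KG} under the same assumptions, with both $5$ and $7$ replaced by $2$. Our method differs from that of \citet{kovalev2022}, and we make no new claim about theirs. Apart from textbook facts on convex functions, the proof uses only Taylor's formula, the AM--GM inequality and Bernoulli's inequality. Table~\ref{tab:main} compares it with the earlier ones.

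The rest of the text has three parts: {\bf(i)}~Section~\ref{sec:prelim} fixes the setting; {\bf(ii)}~Section~\ref{sec:old} recalls what the earlier proofs have to establish; {\bf(iii)}~Section~\ref{sec:new} presents the method and its guarantees. Complete proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

The norm $\norm{\cdot}$ and the inner product $\ip{\cdot}{\cdot}$ are Euclidean. We write $\nabla^i f(y)[h]^i$ for the $i$-th derivative of $f$ at $y$ along $h$, and
\[
	\Phi(x;y)=f(y)+\sum_{i=1}^p\frac{1}{i!}\nabla^i f(y)[x-y]^i
\]
for the Taylor polynomial at $y$. The next two assumptions hold throughout.

\begin{assumption}\label{ass:lip}
	The function $f\in C^p(\R^d)$ is convex, and $L_p>0$ is such that
	\[
		\big|\nabla^p f(x)[h]^p-\nabla^p f(y)[h]^p\big|\leq L_p\norm{x-y}
		\qquad\text{for all } x,y\in\R^d \text{ and } \norm{h}\leq1.
	\]
\end{assumption}

\begin{assumption}\label{ass:dist}
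	Problem~\eqref{eq:main} has a solution $x^*$ within distance $R>0$ of the starting point $x^0$.
\end{assumption}

\begin{definition}\label{def:complexity}
	An oracle call at $x$ returns $f(x),\nabla f(x),\ldots,\nabla^pf(x)$. The oracle complexity of a method is the number of calls it needs to produce $\hat x$ with $f(\hat x)-f^*\leq\epsilon$.
\end{definition}

Under Assumption~\ref{ass:lip}, Taylor's formula for $\nabla f$ gives the standard remainder bound \citep[inequality~(1.6)]{nesterov2021}
\begin{equation}\label{eq:taylor}
	\norm{\nabla f(x)-\nabla_x\Phi(x;y)}\leq\frac{L_p}{p!}\norm{x-y}^p
	\qquad\text{for all } x,y\in\R^d.
\end{equation}
A \emph{tensor step} from $y$ is a point
\begin{equation}\label{eq:step}
	u\in\Argmin_{x\in\R^d}\left\{\Phi(x;y)+\frac{L_p}{p!}\norm{x-y}^{p+1}\right\}.
\end{equation}
Such a point exists because $\Phi(\cdot;y)$ has degree at most $p$. Finding it takes one oracle call, at $y$.

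\section{Existing Optimal Tensor Methods}\label{sec:old}

This section is for comparison only. Our proof uses nothing from it.

\subsection{The Monteiro--Svaiter Framework}

The framework of \citet{monteiro2013} keeps an approximate solution $x^k$, an auxiliary point $z^k$ and a weight $\beta_k$. Its analysis shows that the energy $\beta_k(f(x^k)-f^*)+\frac12\norm{z^k-x^*}^2$ does not increase. A tensor step from $y$ to $u$ enters as an inexact proximal step, with stepsize proportional to $\norm{u-y}^{1-p}$. This stepsize limits how much the weight may grow. However, the new weight is needed to form $y$, so it must be chosen before the stepsize is known.

\subsection{What the Existing Proofs Have to Control}

\citet{kovalev2022} prescribe the stepsizes and solve each proximal subproblem by an inner extragradient loop. They prove a convergence theorem for this loop and a modified energy inequality, and then sum the loop lengths with a weighted Jensen inequality.

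\citet{carmon2022} guess the stepsize and damp the update if the guess was too large. Their analysis charges undamped iterations to damped ones, applies the reverse H\"older inequality and solves a nonlinear recursion for the weights. Related analyses appear in \citet{adil2024,chen2026,agafonov2026}.

\citet{dorn2026} keeps the damped update, fixes the number $N$ of iterations, and defines each weight by an implicit scalar equation. After the estimate for one tensor step, the proof has three stages: {\bf(i)}~an energy inequality for the damped update; {\bf(ii)}~a lower bound on the energy lost in a damped iteration, which shows that there are at most $N/3$ of them; {\bf(iii)}~a growth estimate for the weights over the other iterations.

Our proof also starts from an estimate for one tensor step. After that it has no proximal stepsize, so there is nothing to damp, no iterations to count, and no unknown weights to estimate.

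\section{A Cutting-Plane Tensor Method}\label{sec:new}

\subsection{The Key Idea}

Let $u^1,\ldots,u^k$ be the tensor steps computed so far, and let $x^k$ be one with the least value of $f$. Define the linearizations $\ell_i$ and the \emph{gap function} $G_k$ by
\begin{equation}\label{eq:gap}
	\ell_i(w)=f(u^i)+\ip{\nabla f(u^i)}{w-u^i},
	\qquad
	G_k(w)=f(x^k)-\max_{1\leq i\leq k}\ell_i(w).
\end{equation}
The function $G_k$ is concave and known to the algorithm. Since $\ell_i\leq f$, we have
\begin{equation}\label{eq:cert}
	0\leq f(x^k)-f^*\leq G_k(x^*).
\end{equation}
It is therefore enough to prove $G_k(w)\leq\mu_k\norm{w-x^0}^{p+1}$ for all $w$, with $\mu_k$ of order $L_pk^{-(3p+1)/2}$.

The gap function never increases with $k$. So, in passing from $\mu_{k-1}$ to $\mu_k$, we only have to treat the points $w$ where the old bound was nearly tight. That bound compares a concave function with a convex one, which forces all such points to lie within relative distance $\cO(k^{-1/2})$ of a single point $z^{k-1}$. In such a small region, one tensor step is accurate enough to treat them all.

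Several ingredients come from earlier work. An invariant of this shape, with an average of the $\ell_i$ instead of their maximum, is the estimating sequence of \citet{nesterov2008,nesterov2021}, where it gives the rate $k^{-(p+1)}$. The maximum is the model of \citet{kelley1960}, which \citet{lan2015} combined with first-order acceleration. For non-Euclidean problems, \citet{martinez2026} and \citet{loginov2026} use cuts together with a slowly moving center, and the latter also use Taylor steps. What we add is the choice~\eqref{eq:center} of the center and the splitting of the points $w$, rather than the iterations, into two classes.

\subsection{The Algorithm}

Put $q=\frac{p+1}{2}$ and $m=\frac{3p+1}{2}$. For $k\geq1$ let
\begin{equation}\label{eq:params}
	\alpha_k=1-\left(1-\frac1k\right)^m,
	\qquad
	\mu_k=\frac{C_pL_p}{k^m},
	\qquad\text{where}\quad
	C_p=\frac{3^qm^{p+1}}{p!}.
\end{equation}
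Then $0<\alpha_k\leq1$, Bernoulli's inequality gives $\alpha_k\leq m/k$, and $\mu_k=(1-\alpha_k)\mu_{k-1}$ for $k\geq2$. The center is
\begin{equation}\label{eq:center}
	z^k=\argmin_{w\,:\,G_k(w)\geq0}\varphi_k(w),
	\qquad\text{where}\quad
	\varphi_k(w)=\norm{w-x^0}^2-\big(G_k(w)/\mu_k\big)^{1/q}.
\end{equation}
The feasible set is closed and convex, and it contains $x^*$ by~\eqref{eq:cert}. On this set $G_k^{1/q}$ is continuous and concave, because $q\geq1$. Hence $\varphi_k$ is $2$-strongly convex, so $z^k$ exists, is unique, and satisfies
\begin{equation}\label{eq:growth}
	\varphi_k(w)\geq\varphi_k(z^k)+\norm{w-z^k}^2
	\qquad\text{whenever } G_k(w)\geq0.
\end{equation}
Algorithm~\ref{alg:main} states the method. Iteration $k$ calls the oracle at $y^k$ and at $u^k$. Computing $z^k$ requires no calls.

\begin{algorithm}[ht]
	\caption{Cutting-Plane Tensor Method}
	\label{alg:main}
	\begin{algorithmic}[1]
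		\State {\bf input:} $x^0=z^0\in\R^d$
		\For{$k=1,2,\ldots$}
		\State $y^k=\alpha_kz^{k-1}+(1-\alpha_k)x^{k-1}$
		\State let $u^k$ be a tensor step~\eqref{eq:step} from $y^k$
		\State let $x^k$ minimize $f$ over $\{u^1,\ldots,u^k\}$
		\State compute $z^k$ from~\eqref{eq:gap} and~\eqref{eq:center}
		\EndFor
	\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}

Smoothness enters only through the first lemma. It is a dual form of the estimate $\ip{\nabla f(u)}{y-u}\geq\mathrm{const}\cdot\norm{\nabla f(u)}^{(p+1)/p}$ of \citet{nesterov2021}, and we prove it directly from~\eqref{eq:taylor}.

\begin{lemma}\label{lem:step}
	If $u$ is a tensor step from $y$, then for all $v\in\R^d$,
	\[
		\ip{\nabla f(u)}{u-v}\leq\frac{3L_p}{p!}\norm{v-y}^{p+1}.
	\]
\end{lemma}

The second lemma gives two bounds on the new gap function. We use the first far from $z^{k-1}$ and the second near it.

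\begin{lemma}\label{lem:gap}
	For all $k\geq2$ and $w\in\R^d$,
	\begin{align}
		G_k(w)&\leq G_{k-1}(w),\label{eq:far}\\
		G_k(w)&\leq(1-\alpha_k)G_{k-1}(w)+\frac{3L_p}{p!}\alpha_k^{p+1}\norm{w-z^{k-1}}^{p+1}.\label{eq:near}
	\end{align}
\end{lemma}

Together with~\eqref{eq:growth}, these bounds carry the induction.

\begin{theorem}\label{thm:rate}
	For all $k\geq1$, Algorithm~\ref{alg:main} satisfies
	\begin{equation}\label{eq:inv}
		G_k(w)\leq\mu_k\norm{w-x^0}^{p+1}\qquad\text{for all } w\in\R^d.
	\end{equation}
\end{theorem}

Taking $w=x^*$ gives the optimal complexity, and in particular the bound~\eqref{eq:KG}.

\begin{theorem}\label{thm:main}
	For all $k\geq1$, Algorithm~\ref{alg:main} satisfies $f(x^k)-f^*\leq C_pL_pR^{p+1}k^{-\frac{3p+1}{2}}$. For every $\epsilon>0$, its oracle complexity is at most
	\[
		2D_p\left(\frac{L_pR^{p+1}}{\epsilon}\right)^{\frac{2}{3p+1}}+2,
	\]
	where $D_p$ is the constant in~\eqref{eq:KG}.
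\end{theorem}

\paragraph{A remark on memory.}
As written, Algorithm~\ref{alg:main} stores $k$ linearizations, while the methods of Section~\ref{sec:old} store a few vectors. This does not affect the oracle complexity, and the usual aggregation of bundle methods avoids it. Let $\bar w$ minimize $\max_i\ell_i(w)+\mu_k\norm{w-x^0}^{p+1}$. By the optimality condition at $\bar w$, some convex combination $\bar\ell$ of the active $\ell_i$ gives the same minimum value in place of $\max_i\ell_i$. So~\eqref{eq:inv} remains true if all stored functions are replaced by $\bar\ell$ before $z^k$ is computed. Since $\bar\ell\leq f$, the proofs are unchanged. This variant stores at most two affine functions, and~\eqref{eq:center} becomes a one-dimensional problem on the line through $x^0$ in the direction $\nabla\bar\ell$.

\newpage
\appendix
\part*{Appendix}

\section{Proof of Lemma~\ref{lem:step}}

Let $r=\norm{u-y}$, $s=\norm{v-y}$ and $g=\frac{p!}{L_p}\nabla f(u)$. The optimality condition in~\eqref{eq:step} and the bound~\eqref{eq:taylor} give $\norm{g+(p+1)r^{p-1}(u-y)}\leq r^p$. Hence $\ip{g}{u-y}\leq-pr^{p+1}$ and $\norm{g}\leq(p+2)r^p$, so
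\[
	\ip{g}{u-v}
	\leq r^p\big((p+2)s-pr\big)
	\leq\left(\frac{(p+2)s}{p+1}\right)^{p+1}
	\leq3s^{p+1}.
\]
The middle inequality is trivial if $(p+2)s<pr$, and otherwise it is AM--GM for $p+1$ factors.
\qed

\section{Proof of Lemma~\ref{lem:gap}}

Inequality~\eqref{eq:far} holds because $f(x^k)\leq f(x^{k-1})$ and the maximum in~\eqref{eq:gap} can only grow with $k$. For~\eqref{eq:near}, let $v=\alpha_kw+(1-\alpha_k)x^{k-1}$, so that $v-y^k=\alpha_k(w-z^{k-1})$. Lemma~\ref{lem:step} gives
\[
	f(x^k)\leq f(u^k)\leq\ell_k(v)+\frac{3L_p}{p!}\alpha_k^{p+1}\norm{w-z^{k-1}}^{p+1}.
\]
Since $\ell_k$ is affine and $\ell_k(x^{k-1})\leq f(x^{k-1})=G_{k-1}(w)+\max_{i<k}\ell_i(w)$, we also have
\[
	\ell_k(v)=\alpha_k\ell_k(w)+(1-\alpha_k)\ell_k(x^{k-1})\leq\max_{i\leq k}\ell_i(w)+(1-\alpha_k)G_{k-1}(w).
\]
The two displays together are~\eqref{eq:near}.
\qed

\section{Proof of Theorem~\ref{thm:rate}}

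For $k=1$ we have $y^1=x^0$ and $G_1(w)=\ip{\nabla f(u^1)}{u^1-w}$, so~\eqref{eq:inv} follows from Lemma~\ref{lem:step} and $\mu_1\geq3L_p/p!$.

Let $k\geq2$, assume~\eqref{eq:inv} for $k-1$, and fix $w$. We may suppose that $G_k(w)>0$. Then $G_{k-1}(w)>0$ by~\eqref{eq:far}, and so $\rho=\norm{w-x^0}$ is positive by the induction hypothesis. Put $t=\norm{w-z^{k-1}}^2/\rho^2$. The induction hypothesis at the point $z^{k-1}$ says that $\varphi_{k-1}(z^{k-1})\geq0$. Thus~\eqref{eq:growth} gives $\varphi_{k-1}(w)\geq t\rho^2$, which means that $t<1$ and
\begin{equation}\label{eq:slack}
	G_{k-1}(w)\leq(1-t)^q\mu_{k-1}\rho^{p+1}.
\end{equation}

\emph{Case $t\geq3/k$.} Here $1-t\leq(1-1/k)^3$ by Bernoulli's inequality. Since $3q\geq m$, \eqref{eq:far} and~\eqref{eq:slack} give
\[
	G_k(w)\leq(1-1/k)^m\mu_{k-1}\rho^{p+1}=\mu_k\rho^{p+1}.
\]

\emph{Case $t<3/k$.} Since $\alpha_k\leq m/k$ and $(p+1)+(q-1)=m$, the last term in~\eqref{eq:near} is
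\[
	\frac{3L_p}{p!}\alpha_k^{p+1}t^q\rho^{p+1}
	\leq\frac{3L_p}{p!}\left(\frac mk\right)^{p+1}\left(\frac3k\right)^{q-1}t\rho^{p+1}
	=t\mu_k\rho^{p+1}.
\]
Now~\eqref{eq:near}, \eqref{eq:slack} and $(1-\alpha_k)\mu_{k-1}=\mu_k$ give
$G_k(w)\leq\big((1-t)^q+t\big)\mu_k\rho^{p+1}\leq\mu_k\rho^{p+1}$.
\qed

\section{Proof of Theorem~\ref{thm:main}}

By~\eqref{eq:cert} and Theorem~\ref{thm:rate}, $f(x^k)-f^*\leq G_k(x^*)\leq C_pL_pR^{p+1}/k^m$. The error is therefore at most $\epsilon$ after $\lceil(C_pL_pR^{p+1}/\epsilon)^{1/m}\rceil$ iterations, each of which makes two oracle calls. Finally, $C_p^{1/m}\leq D_p$, because
\[
	D_p^m=C_p\cdot\frac{p+1}{2\sqrt p}\cdot\left(\frac{p^2}{p^2-1}\right)^{p/2}
\]
and the last two factors are at least $1$.
\qed

\end{document}
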